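# One Label per Input: The Minimax Rate of Learning with Multi-Observation Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional variance regression, Bellman residual minimization and conditional moment estimation all use losses that require several independent labels at the same input. Data usually provide only one. Frongillo, Mehta, Morgan and Waggoner studied this mismatch for Lipschitz conditional distributions on $[0,1]^d$, and their bounds leave the optimal sample complexity undetermined. We determine it for every number $m\ge2$ of required labels and every smoothness $\beta>0$. When the input distribution is arbitrary and unknown, the minimax excess risk from $n$ examples is

$$\Theta\big(n^{-1/2}+(n\log n)^{-2\beta/d}\big).$$

The upper bound holds for every loss class whose worst-case Rademacher complexity is $O(n^{-1/2})$. The lower bound holds for every nondegenerate pair of losses. Our estimator linearizes the risk at auxiliary estimates built from neighboring labels. A signed combination of neighborhoods then gains a factor $\log n$ in effective sample size. We also obtain the exact distribution-free rate for estimating the residual variance in regression.

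## 1 Introduction

Most datasets record a single response for each input. Many learning objectives, however, are nonlinear in the conditional law $P_x$ of the response. A broad family of them has the form

$$R(f)=\mathbb E_{X\sim\mu}\,\mathbb E_{Y_1,\dots,Y_m\overset{\rm iid}{\sim}P_X}\,\ell_f(X,Y_1,\dots,Y_m).\tag{1}$$

For example, the loss $(f(x)-(y_1-y_2)^2/2)^2$ fits the conditional variance without a model of the mean [3]. The loss $g_f(x,y_1)g_f(x,y_2)$ gives a squared conditional moment, such as the mean squared Bellman error. Using one label twice adds the conditional variance of $g_f$ to the objective, and more data do not remove this bias. This is the double sampling problem [2].

There are three common responses. The first assumes a simulator that can redraw labels at a given input [8]. Observational data offer no such access.

The second introduces an auxiliary function that makes the objective linear in the conditional law [4]. The resulting guarantees depend on the error of learning that function.

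The third borrows labels from nearby inputs. Frongillo et al. [7] analyzed it when $x\mapsto P_x$ is Lipschitz in total variation. To guarantee excess risk $\varepsilon$, their schemes need neighbors at distance about $\varepsilon$, and hence at least order $\varepsilon^{-d}$ inputs. Their lower bounds show that high dimension is a real obstacle, but do not match this guarantee. Two questions remain. *What is the optimal rate for minimizing (1) with one label per input? Does the rate deteriorate as the loss requires more labels?*

We answer both. In the Lipschitz case, the optimal sample size is

$$\Theta\Big(\varepsilon^{-2}+\frac{\varepsilon^{-d/2}}{\log(1/\varepsilon)}\Big)$$

for every fixed $m\ge2$.

### 1.1 Contributions

- We attain excess risk $O(n^{-1/2}+(n\log n)^{-2\beta/d})$ for all $m,\beta,d$, with no assumption on the input distribution (Theorem 1).
- We prove a matching lower bound, including the logarithm (Theorem 2).
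- In the setting of [7], where labels are requested from an unlabeled pool, we use $O(\varepsilon^{-2})$ labels and a pool whose size is optimal up to one logarithm (Theorem 1(i)).

### 1.2 Preliminaries

We write $|\cdot|$ for the sup norm on $[0,1]^d$. For a finite signed measure $\nu$, let $\|\nu\|$ be its total variation norm and let $\nu g=\int g\,d\nu$. The class $\mathcal F$ is countable, and $|\ell_f|\le1$ for all $f\in\mathcal F$. Set

$$\|\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\nu\ell_f|\le\|\nu\|.$$

The symbols $\lesssim,\asymp,c,C$ involve constants that depend only on $m,d$ and the parameters $\beta,\Lambda,\kappa$ below. In lower bounds they may also depend on the losses. Throughout, $n$ is sufficiently large.

Let $q=\lceil\beta\rceil-1$ and $p=\binom{d+q}{q}$. Let $\varphi(x)\in\mathbb R^p$ list the monomials of degree at most $q$.

**Definition 1 (Core).** Shuffle a finite list of inputs uniformly. Among their vectors $\varphi(x_i)$, select a basis of their span with maximal volume, breaking ties by the shuffled order. Remove the selected points. Do this $m$ times, or until the list is empty. The removed sets $\mathcal B_1,\mathcal B_2,\dots$ form the *core*.

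The core has at most $mp$ points. If a listed point $x$ lies outside it, Cramer's rule gives, for every $j\le m$,

$$\varphi(x)=\sum_{i\in\mathcal B_j}c_{ji}\varphi(x_i),\qquad |c_{ji}|\le1.\tag{2}$$

### 1.3 Organization

Section 2 describes the estimators, and Section 3 states the guarantees. Section 4 compares rates, and Section 5 concludes. The appendices contain related work (A), the main proofs (B and C), and auxiliary lemmas (D).

## 2 Linearized Risk Minimization

### 2.1 Notations

The data $(X_i,Y_i)$ are independent, with $X_i\sim\mu$ and $Y_i\sim P_{X_i}$. Put

$$\pi_x=\delta_x\otimes P_x^{\otimes m},\qquad \Pi=\int\pi_x\,d\mu(x),$$

so that $R(f)=\Pi\ell_f$. We abbreviate $B=mp+1$, $A=2mp^m$ and $\gamma=2\beta/d$.

### 2.2 Linearization

The first-order expansion of $P^{\otimes m}$ at auxiliary measures $Q=(Q_1,\dots,Q_m)$ is

$$\operatorname{Lin}(P;Q)=\sum_{j=1}^m Q_1\otimes\cdots\otimes Q_{j-1}\otimes P\otimes Q_{j+1}\otimes\cdots\otimes Q_m-(m-1)\bigotimes_{j=1}^mQ_j.$$

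This expression is affine in $P$, so one label estimates it without bias. For a labeled point $(x,y)$ outside the core of a list, define its *surrogate*

$$\nu=\delta_x\otimes\operatorname{Lin}(\delta_y;\widehat Q),\qquad \widehat Q_j=\sum_{i\in\mathcal B_j}c_{ji}\delta_{y_i}.\tag{3}$$

By (2), $\|\nu\|\le A$.

**Algorithm 1** (parameter $1\le n_0\le n$)

1. Declare all $n$ points active.
2. While the number $r$ of active points is at least $2B$, perform a round:
   - Cut $[0,1]^d$ into $\lfloor(r/(2B))^{1/d}\rfloor^d$ equal cubes.
   - In each cube, form as many disjoint groups of $B$ active points as possible.
   - In each group, choose one point $i$ outside the core. Assign it the surrogate $\nu_i$ from (3), and deactivate it.
3. Set $\nu_i=0$ for the remaining points.
4. Draw $n_0$ indices uniformly with replacement. Let $\widehat R(f)$ be the average of $\nu_i\ell_f$ over these indices.

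All choices are made without looking at labels. Only the groups of the sampled indices need to be labeled.

### 2.3 Extrapolation

Suppose now that $\gamma<1/2$. To reduce the bias further, we would like neighbors closer than those in the sample. The following lemma lets us simulate them in expectation.

**Lemma 1.** There is an absolute constant $C$ with the following property. For all integers $k,u\ge1$, there are an integer $K\le11ku$ and real weights $w_k,\dots,w_K$ such that $\sum_j|w_j|\le e^{Cku}$ and

$$W(v)=\sum_{j=k}^Kw_j\frac{v^je^{-v}}{j!}$$

is a probability density on $(0,\infty)$ with mean at most $Ck/u$.

Order inputs lexicographically by their nested dyadic cubes. Break ties with independent uniform variables, and close the order into a cycle.

Fix $\eta\in(0,1]$ with $(2+2\eta)\gamma<1$. For an integer $L\ge1$ with $t=2^L\le\log n$, and for $1\le l\le L$, set

$$k_l=2^l,\qquad u_l=\lceil tk_l^{-1-\eta}\rceil,\qquad \lambda_l=c_\eta nk_l^{-\eta}.$$

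Here $c_\eta>0$ is a constant that ensures $\sum_l\lambda_l\le n/2$. Let $K_l$ and $w_{l,j}$ be given by Lemma 1 for $(k_l,u_l)$. We describe the algorithm for $2n$ observations, which only affects constants.

**Algorithm 2** (parameter $t$)

1. Run steps 1–3 of Algorithm 1 on $n$ *base* points, obtaining $\nu_1,\dots,\nu_n$.
2. From the other points, form $L$ disjoint *folds* with independent $\operatorname{Poisson}(\lambda_l)$ sizes. If the data run out, or some fold $l$ has fewer than $2K_l$ points, return $\widehat R=0$.
3. For each base point $i$ and each vector $\mathbf j$ with $k_l\le j_l\le K_l$, do the following with fresh randomness:
   - For each $l$, draw $a$ uniformly from $\{1,\dots,j_l\}$. The level-$l$ *window* runs from the $a$-th predecessor of $i$ in fold $l$ to its $(j_l+1-a)$-th successor in that fold.
   - Choose $k_l-1$ *companions* uniformly without replacement from the $j_l-1$ fold points inside the window.
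   - Say that level $l$ *fails* if $i$ belongs to the core of the list formed by $i$ and these companions.
   - Let $\nu_i^{\mathbf j}$ be the surrogate (3) at the first level that does not fail. If all levels fail, let it be $\nu_i$.
4. Return
$$\widehat R(f)=\frac1n\sum_i\widehat\nu_i\ell_f,\qquad \widehat\nu_i=\sum_{\mathbf j}\Big(\prod_lw_{l,j_l}\Big)\nu_i^{\mathbf j}.$$

Since $\sum_lk_lu_l\lesssim t$, Lemma 1 gives

$$K_l\lesssim t,\qquad \|\widehat\nu_i\|\le Ae^{Ct}.\tag{4}$$

## 3 Minimax Guarantee

### 3.1 Problem formulation

Each algorithm outputs an $\widehat f$ that minimizes $\widehat R$ to within $1/n$. Its excess risk satisfies

$$\mathcal E(\widehat f):=R(\widehat f)-\inf_{f\in\mathcal F}R(f)\le2\sup_f|\widehat R(f)-R(f)|+1/n.$$

### 3.2 Assumptions

**Assumption 1 (Smoothness).** For every $x$ there is a polynomial $T_x$ of degree at most $q$, whose coefficients are finite signed measures, such that

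$$\|P_{x'}-T_x(x')\|\le\Lambda|x-x'|^\beta\quad\text{for all }x'.$$

For $\beta=1$, this is the Lipschitz condition of [7].

**Assumption 2 (Complexity).** There is $V\ge1$ such that, for all $k$ and all points $z_1,\dots,z_k$ in the domain of the losses,

$$\mathbb E\sup_f\Big|\sum_{i\le k}\epsilon_i\ell_f(z_i)\Big|\le\sqrt{Vk},$$

where the $\epsilon_i$ are independent uniform signs.

Finite classes satisfy this with $V=2\log(2|\mathcal F|)$. It also covers loss classes of finite pseudo-dimension and Lipschitz losses of norm-bounded linear predictors.

The last assumption is used only for the lower bound.

**Assumption 3 (Nondegeneracy).** The class is $\mathcal F=\{0,1\}$, and its losses do not depend on $x$. There are label distributions $H_0,H_1$ such that, with $H_\theta=(1-\theta)H_0+\theta H_1$, the polynomial

$$\Delta(\theta)=H_\theta^{\otimes m}(\ell_1-\ell_0)$$

is not affine and changes sign on $(0,1)$.

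Variance regression with binary labels and the constant predictors $0$ and $1/4$ is an example. There $\Delta(\theta)=1/16-\theta(1-\theta)/2$.

### 3.3 Matching bounds

**Theorem 1.** Under Assumptions 1 and 2, the following hold for every $\mu$.

(i) Algorithm 1 reads at most $Bn_0$ labels and satisfies
$$\mathbb E\sup_f|\widehat R(f)-R(f)|\lesssim n^{-2\beta/d}+\sqrt{V/n_0}.$$

(ii) Suppose $d>4\beta$ and $V\le n^\kappa$ for some $\kappa<1-4\beta/d$. For a suitable $t\asymp\log n$, Algorithm 2 satisfies
$$\mathbb E\sup_f|\widehat R(f)-R(f)|\lesssim(n\log n)^{-2\beta/d}.$$

The same bounds hold for $\mathbb E\,\mathcal E(\widehat f)$.

**Theorem 2.** Under Assumption 3, for every $\beta,\Lambda>0$,

$$\inf_{\widehat f}\sup_{\mu,P}\mathbb E\,\mathcal E(\widehat f)\gtrsim n^{-1/2}+(n\log n)^{-2\beta/d}.$$

The infimum is over all randomized learners that see $n$ labeled examples. The supremum is over all $\mu$ and all $P$ satisfying Assumption 1.

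**Interpretation of the rate.** For fixed $V$, Theorem 2 matches part (i) with $n_0=n$ when $d\le4\beta$, and part (ii) when $d>4\beta$. The lack of repeated labels therefore costs only a constant exactly when $d\le4\beta$. The number $m$ affects only constants.

**Unlabeled pools.** Part (i) reaches accuracy $\varepsilon$ with $O(V\varepsilon^{-2})$ labels from a pool of $O(V\varepsilon^{-2}+\varepsilon^{-d/(2\beta)})$ inputs. By Theorem 2, a pool of size $\Omega(\varepsilon^{-d/(2\beta)}/\log(1/\varepsilon))$ is necessary even if every point is labeled.

**Corollary 1 (Residual variance).** Let $Y\in[0,1]$, let $\mu$ be arbitrary, and let $\theta(x)=\mathbb E[Y\mid X=x]$ range over a $\beta$-Hölder ball of scalar functions, defined as in Assumption 1. The minimax expected absolute error for estimating $\mathbb E\operatorname{Var}(Y\mid X)$ is

$$\Theta\big(n^{-1/2}+(n\log n)^{-2\beta/d}\big).$$

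## 4 Comparison with Existing Methods

The table lists guarantees for $d>4\beta$. Logarithmic factors are omitted in the earlier results.

| Method | Target | Input distribution | Error guarantee |
|---|---|---|---|
| Grouping nearby labels [7] | any $m$, $\beta=1$ | arbitrary or uniform | $n^{-1/d}$ or slower |
| Double cross-fitting [11, 12] | one bilinear functional | density bounded above and below | $n^{-2\beta/d}$ |
| Higher-order influence functions [14, 15] | one bilinear functional | known or sufficiently smooth density | $n^{-4\beta/(4\beta+d)}$ |
| **Theorems 1 and 2** | **any $m$ and $\beta$, uniformly over $\mathcal F$** | **arbitrary** | $\Theta((n\log n)^{-2\beta/d})$ |

Corollary 1 shows that the faster rate in the third row is impossible without assumptions on the input distribution.

## 5 Conclusion

We have determined the minimax rate of learning with multi-observation losses from one label per input. The result is statistical: minimizing $\widehat R$ need not be a convex problem, and we have not optimized constants. The rate is worst-case over input distributions and loss classes. Bounded densities or curvature of the risk may permit faster rates.

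## A Related Works

**Linearization.** Replacing a nonlinear function of an expectation by an expression that is linear at a fixed auxiliary variable is used for conditional distributions in [4] and for covariance penalties in [6]. Formula (3) is a multilinear version of this device. Estimating the auxiliary factors from separate data is the principle of double cross-fitting [11, 12]. For $\ell=y_1y_2$ and $p=1$, (3) corresponds to the two-neighbor residual variance statistic studied in [10]; see also [5]. The bases in Definition 1 are barycentric spanners [1].

**Functional estimation.** The exponent $2\beta/d$ is familiar for scalar functionals under rough designs [12, 14], and we do not claim it as new there. Our lower bound does not apply to the smaller model in which the density lies between two fixed positive constants. Replacing $n$ by $n\log n$ is a known phenomenon for functionals of discrete distributions [9, 13, 17, 18]. We use the Chebyshev approximation and moment matching techniques of that literature, particularly those of [18].

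## B Proof of Theorem 1

### B.1 Proof sketch

A surrogate built from points of diameter $D$ has bias $O(D^{2\beta})$. Summing over rounds gives part (i). For part (ii), we show that the expectation of the signed estimator equals that of an ordinary randomized procedure with shorter windows. The signed weights increase only the stochastic error, and they do so by a small power of $n$.

### B.2 Bias and error decomposition

**Lemma 2.** Fix a list of inputs of diameter at most $D$, its core, and a point $x$ outside the core. If the labels are independent with laws $P_{x_i}$, then the surrogate satisfies $\|\mathbb E\nu-\pi_x\|_{\mathcal F}\lesssim D^{2\beta}$.

*Proof.* Let $Q_j=\sum_{i\in\mathcal B_j}c_{ji}P_{x_i}$. The bases are disjoint, so independence gives $\mathbb E\nu=\delta_x\otimes\operatorname{Lin}(P_x;Q)$. By (2), $\sum_ic_{ji}T_x(x_i)=T_x(x)=P_x$. Hence

$$\|Q_j\|\le p,\qquad \|Q_j-P_x\|\le p\Lambda D^\beta.$$

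Set $\Phi(s)=\bigotimes_j(Q_j+s(P_x-Q_j))$. Then $\Phi(1)=P_x^{\otimes m}$ and $\Phi(0)+\Phi'(0)=\operatorname{Lin}(P_x;Q)$. For $s\in[0,1]$,

$$\|\Phi''(s)\|\le m(m-1)p^{m-2}(p\Lambda D^\beta)^2.$$

Taylor's formula proves the claim. ∎

This is the only use of Assumption 1 in the proof.

Let $r_s$ be the number of active points at the start of round $s$. There are at most $r_s/(2B)$ cubes, each leaving fewer than $B$ points ungrouped. At least $r_s/(2B)$ groups are therefore formed. Thus $r_{s+1}\le(1-1/(2B))r_s$, and

$$\sum_sr_s^\alpha\lesssim n^\alpha\quad\text{for every fixed }\alpha>0.\tag{5}$$

Let $\mathcal G$ be generated by the base inputs, their tie-breakers, and the choices in steps 1–3 of Algorithm 1.

**Lemma 3.** Let $\nu'_1,\dots,\nu'_n$ have norm at most $A$. Suppose that for each deactivated $i$, the measure $\nu'_i$ is a function of $\mathcal G$ and the labels of the group in which $i$ was deactivated. Then

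$$\mathbb E\Big\|\frac1n\sum_i\nu'_i-\Pi\Big\|_{\mathcal F}\lesssim\frac1n\sum_i\mathbb E\big\|\mathbb E[\nu'_i\mid\mathcal G]-\pi_{X_i}\big\|_{\mathcal F}+\sqrt{V/n}.$$

*Proof.* Given $\mathcal G$, the measures from one round are independent. By Lemma 4, their centered sum has expected seminorm at most $2A\sqrt{Vr_s}$. By (5), all rounds together contribute $O(\sqrt{Vn})$. The fewer than $2B$ remaining points contribute $O(1)$. Finally, Lemma 4 gives $\mathbb E\|\sum_i(\pi_{X_i}-\Pi)\|_{\mathcal F}\le2\sqrt{Vn}$. Apply the triangle inequality. ∎

### B.3 Proof of part (i)

Put $e_i=\|\mathbb E[\nu_i\mid\mathcal G]-\pi_{X_i}\|_{\mathcal F}$. The cubes in round $s$ have side $O(r_s^{-1/d})$. Lemma 2 therefore gives $e_i\lesssim r_s^{-\gamma}$ for points deactivated in that round. The remaining points have $e_i\le1$. By (5),

$$\frac1n\sum_ie_i\lesssim n^{-\min\{\gamma,1/2\}},\qquad\text{and, if }\gamma<1/2,\quad\frac1n\sum_ie_i^2\lesssim n^{-2\gamma}.\tag{6}$$

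Apply Lemma 3 with $\nu'_i=\nu_i$. Conditionally on all the $\nu_i$, Lemma 4 bounds the subsampling error by $2A\sqrt{V/n_0}$. ∎

### B.4 Proof of part (ii)

The folds exhaust the data with probability $e^{-cn}$, and the error is then at most $1$. We may therefore analyze an unlimited supply of fold points.

**Step 1: Uniform positions.** The dyadic order $\prec$ is induced by a Borel injection into $\mathbb R$. To an input $X$ with tie-breaker $\xi$, assign the position

$$U=\mu\{x:x\prec X\}+\xi\,\mu\{X\}.$$

This is the distributional transform: $U$ is uniform on $[0,1)$, and almost surely $X=\psi(U)$ for the quantile map $\psi$ [16]. The order used by the algorithm agrees almost surely with the order of the positions. Thus the folds are independent marked Poisson processes on the circle $\mathbb R/\mathbb Z$, with rates $\lambda_l$.

Let $I$ be a uniformly placed arc of length $s$, and let $D(I)$ be the essential diameter of $\psi$ on $I$. Up to null sets, the dyadic cubes of side $2^{-j}$ cut the circle into at most $2^{jd}$ arcs. Hence $\Pr(D(I)>2^{-j})\le2^{jd}s$, and so $\Pr(D(I)>r)\le\min\{1,(2/r)^ds\}$. Since $2\beta<d$, integration gives

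$$\mathbb E D(I)^{2\beta}\lesssim s^\gamma.\tag{7}$$

This also holds for intervals of length $s>1$ wrapped around the circle.

**Step 2: An ideal experiment.** Temporarily let the folds be Poisson processes on the whole line, with $\psi$ extended periodically and conditionally independent labels. Let $\bar\nu_i$ be the expectation of $\widehat\nu_i$ in this model, given $\mathcal G$ and the base labels.

Consider a window with index $j_l=j$. The base point and the $j-1$ interior points divide it into $j+1$ independent exponential gaps. If its length is $S_l$, then $\lambda_lS_l$ has density $v^je^{-v}/j!$. Given $S_l$, the $j$ dividing points are uniform order statistics, and the rank $a$ of the base point among them is uniform.

Consequently, given $S_l$, the relative positions of the base point and its companions are independent and uniform in the window. **This conditional law does not depend on $j$.**

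The levels are independent given the base point. Summing against $\prod_lw_{l,j_l}$ therefore replaces each Gamma density by the probability density of Lemma 1. It follows that $\bar\nu_i$ is the expected output of the following ordinary experiment:

- Draw independent lengths $S_l$, where $\lambda_lS_l$ has the density of Lemma 1.
- Place windows of these lengths uniformly and independently around $U_i$.
- Draw the companions independently and uniformly in each window, and use the first level that does not fail. Use $\nu_i$ if all fail.

In this experiment,

$$\mathbb ES_l\lesssim\frac{k_l}{u_l\lambda_l}\lesssim\frac{k_l^{2+2\eta}}{nt}.\tag{8}$$

Moreover, $\|\bar\nu_i\|\le A$, and $\bar\nu_i$ depends only on $U_i$, $Y_i$ and $\nu_i$. Thus Lemma 3 applies to these measures.

**Step 3: Bias.** Let $I_l$ be the windows of the ideal experiment, and let $F_l$ be the event that level $l$ fails. Failure does not depend on labels. Lemma 2 gives

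$$\mathbb E\big\|\mathbb E[\bar\nu_i\mid\mathcal G]-\pi_{X_i}\big\|_{\mathcal F}\lesssim\mathbb ED(I_1)^{2\beta}+\sum_{l=2}^L\mathbb E\big[D(I_l)^{2\beta}\mathbf 1_{F_{l-1}}\big]+\mathbb E[e_i\mathbf 1_{F_L}].\tag{9}$$

Since $U_i$ is uniform, each window is uniformly placed modulo $1$. By (7), (8) and Jensen's inequality, the first term is $O((nt)^{-\gamma})$.

For $l\ge2$, condition on the lengths and on the location of $I_{l-1}$ modulo $1$. The base point and its level-$(l-1)$ companions are then exchangeable. The core rule is symmetric and selects at most $mp$ points, so the conditional probability of $F_{l-1}$ is at most $mp/k_{l-1}$.

The window $I_l$ lies inside the enlargement of $I_{l-1}$ by $S_l$ on each side, and this enlargement is fixed by the conditioning. Therefore

$$\mathbb E\big[D(I_l)^{2\beta}\mathbf 1_{F_{l-1}}\big]\lesssim\frac{\mathbb E(S_{l-1}+2S_l)^\gamma}{k_l}\lesssim(nt)^{-\gamma}k_l^{(2+2\eta)\gamma-1}.$$

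The exponent of $k_l$ is negative, so these terms sum to $O((nt)^{-\gamma})$.

Exchangeability also gives $\Pr(F_L)\le mp/t$. By Cauchy–Schwarz and (6), the average over $i$ of the last term in (9) is $O(t^{-1/2}n^{-\gamma})$. This is $O((nt)^{-\gamma})$ because $\gamma<1/2$. Lemma 3 now yields

$$\mathbb E\Big\|\frac1n\sum_i\bar\nu_i-\Pi\Big\|_{\mathcal F}\lesssim(nt)^{-\gamma}+\sqrt{V/n}.\tag{10}$$

**Step 4: Fluctuations of the folds.** Return to the circle. Cut it into $M\asymp n/\log^3n$ equal arcs, where $M$ is a multiple of three. Let $G_a$ be the event that arcs $a-1$ and $a+1$ each contain at least $K_l$ points of fold $l$, for every $l$. We have $\lambda_l/M\gtrsim\log^2n$ and $K_l\lesssim\log n$. A Chernoff bound gives $\Pr(G_a^c)\le e^{-c\log^2n}$.

Condition on $\mathcal G$ and the base labels. Let $N_a$ be the number of base points in arc $a$, and set

$$\Xi_a=\mathbf 1_{G_a}\sum_{i:\,U_i\in\text{arc }a}\widehat\nu_i.$$

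This measure depends only on the folds in arcs $a-1,a,a+1$ and on its own algorithmic randomness. Hence the $\Xi_a$ are independent within each residue class modulo three. Each has the same law in the circle model as in the line model.

By (4) and Lemma 4, their centered sum has conditional expected seminorm at most $C(\max_aN_a)e^{Ct}\sqrt{VM}$. Another Chernoff bound gives $\mathbb E\max_aN_a\lesssim\log^3n$. Removing the indicators, in either model, costs at most $Ae^{Ct}e^{-c\log^2n}\lesssim1/n$ per base point. Thus

$$\mathbb E\Big\|\frac1n\sum_i(\widehat\nu_i-\bar\nu_i)\Big\|_{\mathcal F}\lesssim e^{Ct}(\log n)^{3/2}\sqrt{V/n}.\tag{11}$$

Finally, $\sqrt{V/n}\le n^{-(1-\kappa)/2}$ and $(1-\kappa)/2>\gamma$. Take $t$ to be the largest power of two not exceeding $c\log n$, with $c$ sufficiently small. Then both (10) and (11) are $O((n\log n)^{-\gamma})$. ∎

## C Proofs of Theorem 2 and Corollary 1

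### C.1 The parametric term

By Assumption 3, there are arbitrarily close $\theta_0,\theta_1\in(0,1)$ with

$$\Delta(\theta_0)\Delta(\theta_1)<0,\qquad \Delta''(\theta_0)\ne0.$$

Take a smooth function $\chi:[0,1]^d\to[0,1]$ that vanishes on $[0,1/2]^d$ and equals $1$ at $x_\circ=(1,\dots,1)$. Put $\bar\theta=\theta_0+(\theta_1-\theta_0)\chi$. Fix $\theta_0,\theta_1$ close enough that $P_x=H_{\bar\theta(x)}$ satisfies Assumption 1 with constant $\Lambda/2$.

Let $\rho\in(0,1)$ solve $\rho\Delta(\theta_0)+(1-\rho)\Delta(\theta_1)=0$. Consider the two input distributions with mass $\rho\pm c/\sqrt n$ at the origin and the rest at $x_\circ$. Their risk differences $R(1)-R(0)$ have opposite signs and magnitude $\asymp n^{-1/2}$. The Kullback–Leibler divergence between their samples is $O(c^2)$. For small $c$, Pinsker's inequality bounds the error probability of any test away from zero. This gives the lower bound $\Omega(n^{-1/2})$.

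It remains to treat $d>4\beta$.

### C.2 Two priors

Set

$$K=\lceil2\log n\rceil,\quad b=K/20,\quad a=b/K^2,\quad M=\lceil4n/a\rceil,\quad N=Ma.$$

Then $M\asymp n\log n$ and $4n\le N\le4n+1$.

Choose $M$ cubes in $[0,1/2]^d$ with disjoint interiors, side $h\asymp M^{-1/d}$ and centers $x_i$. Let $\phi$ be a smooth bump supported in $(-1/2,1/2)^d$, with $0\le\phi\le\phi(0)=1$. For $\tau_i\in\{-1,0,1\}$, define

$$\theta(x)=\bar\theta(x)+\delta\sum_i\tau_i\phi\big((x-x_i)/h\big),\qquad \delta=ch^\beta.$$

The bumps have disjoint supports, so their sum has degree-$q$ Taylor remainder $O(\delta h^{-\beta}|x-x'|^\beta)$. For small $c$, every resulting $P_x=H_{\theta(x)}$ satisfies Assumption 1.

Take nodes $s_j\in[a,b]$ and weights $\sigma_j$ from Lemma 5, and put $\Sigma=\sum_j|\sigma_j|\in[1,9]$. Independently for each $i$, let

$$(z_i,\zeta_i)=(s_j,\operatorname{sign}\sigma_j)\quad\text{with probability }\frac{a|\sigma_j|}{\Sigma s_j},$$

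and let $(z_i,\zeta_i)=(0,0)$ with the remaining probability. Then

$$\mathbb Ez_i=a,\qquad \mathbb E\zeta_iz_i=a/\Sigma,\qquad \mathbb E\zeta_iz_i^k=0\quad(2\le k\le K+1).\tag{12}$$

Under prior $v\in\{-1,1\}$, let $\tau_i$ be an independent uniform sign if $\zeta_i=v$, and let $\tau_i=0$ otherwise. Define

$$\Gamma=\frac{\Delta(\theta_0+\delta)+\Delta(\theta_0-\delta)}2-\Delta(\theta_0),\qquad \omega=-\frac{\Delta(\theta_0)+\Gamma/2}{\Delta(\theta_1)}.$$

We have $|\Gamma|\asymp\delta^2\asymp(n\log n)^{-\gamma}$, and $\omega$ converges to a positive constant. Give weight $z_i$ to $x_i$ and weight $\omega N$ to $x_\circ$. Obtain $\mu$ by dividing by the total weight $Z=\sum_iz_i+\omega N$.

### C.3 Separation of the risks

The risk difference is $R(1)-R(0)=T/Z$, where

$$T=\sum_iz_i\Delta(\theta_0+\delta\tau_i)+\omega N\Delta(\theta_1).$$

By (12), $\mathbb E[z_i\mathbf 1\{\zeta_i=v\}]=a(1+v/\Sigma)/2$. Our choice of $\omega$ therefore gives

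$$\mathbb E_vT=\frac{vN\Gamma}{2\Sigma}.$$

Both $T$ and $Z$ have variance $O(Nb)=O(n\log n)$. Since $\gamma<1/2$, we have $\sqrt{n\log n}=o(n|\Gamma|)$. By Chebyshev's inequality, with probability $1-o(1)$,

$$2n\le Z\le Cn,\qquad v\operatorname{sign}(\Gamma)\big(R(1)-R(0)\big)\gtrsim(n\log n)^{-\gamma}.\tag{13}$$

### C.4 Indistinguishability

Observe independently at each site a Poisson number of labels, with mean equal to the site's weight. Under either prior the sites are independent, and the observation at $x_\circ$ has the same law.

At site $x_i$, restrict the two observation laws to outcomes with exactly $k$ labels. Their difference is

$$\frac{\mathbb E[\zeta_iz_i^ke^{-z_i}]}{k!}\left(\frac{H_{\theta_0+\delta}^{\otimes k}+H_{\theta_0-\delta}^{\otimes k}}2-H_{\theta_0}^{\otimes k}\right).$$

The measure in parentheses vanishes for $k\le1$ and always has norm at most $2$. Expand $e^{-z_i}$ and use (12). The total variation norm of the difference at one site is at most

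$$2\sum_{j\ge K+2}\frac{\mathbb E(2z_i)^j}{j!}\le4a\sum_{j\ge K+1}\frac{(2b)^j}{j!}\le4a\sum_{j\ge K+1}(e/10)^j\le4ae^{-K}.$$

The full observation laws thus differ by at most $4Ne^{-K}=o(1)$. For uniform $v$, every test errs with probability at least $1/2-o(1)$.

On (13), there are at least $n$ observations with probability $1-o(1)$. Given the parameters and any such total count, $n$ observations selected in random order are i.i.d. from $(\mu,P)$. Give them to the learner, and guess the value of $v$ for which its output is optimal according to (13). Whenever (13) holds and this test errs, the excess risk is $\gtrsim(n\log n)^{-\gamma}$. Averaging over the priors proves Theorem 2. ∎

### C.5 Proof of Corollary 1

Write $\mathbb E\operatorname{Var}(Y\mid X)=\mathbb EY^2-\mathbb E\theta(X)^2$. A sample mean estimates the first term at rate $n^{-1/2}$.

The second term is (1) for the single loss $y_1y_2$, for which $V=1$. Put $a_j=\sum_ic_{ji}\theta(x_i)$. The surrogate has bias

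$$-(\theta(x)-a_1)(\theta(x)-a_2)=O(D^{2\beta}).$$

Thus Lemma 2 holds using only the smoothness of $\theta$, and the proof of Theorem 1 applies.

For the lower bound, use Bernoulli labels with $\ell_1=(y_1-y_2)^2/2$ and $\ell_0=1/8$. Then $\Delta(\theta)=\theta(1-\theta)-1/8$ satisfies Assumption 3, and the instances above have Hölder regression functions. Comparing a variance estimate with $1/8$ gives a learner whose excess risk is at most the estimation error. The lower bound of Theorem 2 therefore applies. ∎

## D Auxiliary Lemmas

### D.1 Sums of random measures

**Lemma 4.** Under Assumption 2, independent random signed measures $\nu_1,\dots,\nu_k$ with $\|\nu_i\|\le a$ satisfy

$$\mathbb E\Big\|\sum_i(\nu_i-\mathbb E\nu_i)\Big\|_{\mathcal F}\le2a\sqrt{Vk}.$$

*Proof.* Symmetrization bounds the left side by $2\mathbb E\|\sum_i\epsilon_i\nu_i\|_{\mathcal F}$. Conditionally on the measures, write $\nu_i\ell_f=\mathbb E[c_i\ell_f(z_i)]$, where $z_i\sim|\nu_i|/\|\nu_i\|$ and $|c_i|\le a$. Zero measures use $c_i=0$.

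Jensen's inequality moves this expectation outside the supremum. For fixed $z_i$, the resulting Rademacher average is convex in $(c_i)\in[-a,a]^k$, so it is maximized at a vertex. At every vertex it is at most $a\sqrt{Vk}$. ∎

### D.2 Proof of Lemma 1

Let

$$J(y)=\prod_{i=1}^u\left(1-\frac{y}{\sin^2(i\pi/(2u+1))}\right).$$

We use the classical identities

$$J(\sin^2\alpha)=\frac{\sin((2u+1)\alpha)}{(2u+1)\sin\alpha},\qquad \prod_{i=1}^u\sin^2\frac{i\pi}{2u+1}=\frac{2u+1}{4^u}.$$

Together with $\sin(i\pi/(2u+1))\ge2i/(3u)$, they give three bounds:

- $J(y)^2\le(u^2y)^{-1}$ for $0<y\le1$.
- $J(y)\ge1-4u^2y\ge1/2$ for $0\le y\le1/(8u^2)$.
- $|J(y)|\le J(-y)\le(4(1+y))^u$ for $y\ge0$.

Define

$$g(y)=y^kJ(y)^{10k}e^{-64kuy},\qquad g^+(y)=y^kJ(-y)^{10k}e^{-64kuy},\qquad Z=\int_0^\infty g.$$

Let $W$ be the density of $v=64kuy$ when $y$ has density $g/Z$. It equals $e^{-v}$ times a polynomial that is divisible by $v^k$ and has degree $k+10ku$. It therefore has the required form.

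Integrating over $[0,1/(8u^2)]$ gives

$$Z\ge\frac{(8u^2)^{-k-1}}{k+1}\,2^{-10k}e^{-8k}\ge u^{-2k-2}e^{-20k}.$$

For $y\ge1$, we have $y^{k+1}\le e^{2kuy}$ and $J(-y)\le e^{3uy}$. Consequently,

$$\int_1^\infty yg^+(y)\,dy\le e^{-32ku}\le Z/u^2.$$

The contribution to $\int yg$ from $e^{10}/u^2\le y\le1$ is at most

$$\int_{e^{10}/u^2}^\infty y^{k+1}(u^2y)^{-5k}\,dy\le u^{-2k-4}e^{-20k}\le Z/u^2.$$

Hence $\mathbb Ey\le(e^{10}+2)/u^2$, and $W$ has mean $O(k/u)$.

The coefficients of $J^{10k}$ alternate in sign, so

$$\sum_j|w_j|=\frac1Z\int_0^\infty g^+\le\frac{8^{10ku}+1}{Z}\le e^{Cku}.\qquad∎$$

### D.3 Moment matching

**Lemma 5.** Let $K\ge2$, $b>0$ and $a=b/K^2$. There are nodes $s_0,\dots,s_K\in[a,b]$ and weights $\sigma_j$ with

$$\sum_j\sigma_j=1,\qquad \sum_j\sigma_js_j^k=0\quad(1\le k\le K),\qquad \sum_j|\sigma_j|\le9.$$

*Proof.* Take the extremal points of the degree-$K$ Chebyshev polynomial $\mathsf T_K$, transported to $[a,b]$. Let $\sigma_j$ be the value at zero of the $j$-th Lagrange basis polynomial. Exactness of interpolation gives the moment identities.

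Since $0<a$, the signs of the $\sigma_j$ alternate, as do the values of the Chebyshev polynomial at the nodes. Interpolating that polynomial gives

$$\sum_j|\sigma_j|=\mathsf T_K\Big(\frac{b+a}{b-a}\Big)\le\Big(\frac{K+1}{K-1}\Big)^K\le9.\qquad∎$$
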